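\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\np}{\mathrm{NP}}
\newcommand{\rp}{\mathrm{RP}}
\newcommand{\ppoly}{\mathrm{P/poly}}
\newcommand{\plant}{\mathit{PLANT}}
\newcommand{\gap}{\mathit{gap}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\E}{\mathbb{E}}

\title{How much of learning can be forgotten?\\
Conditional limits to shortening and hiding\\
a history of belief revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An agent may want to forget its past revisions and keep the doxastic state
they produced, to save memory or to protect privacy. Under standard
assumptions neither aim is attainable in general, even if the revisions may be
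rewritten at will. If one-way functions exist, some sequences of $m$
lexicographic revisions are equivalent to sequences of $m^\epsilon$ revisions,
yet no equivalent sequence of polynomial size saves even one, with any mix of
eight common operators. A version of this result that allows for loss of
information is equivalent to the existence of one-way functions. As for
privacy, a randomized polynomial-time translation of sequences into ranking
functions that hides redundant revisions from efficient observers exists if
and only if $\np=\rp$. If $\np\not\subseteq\ppoly$, then for every such
translation and infinitely many sizes $s$, some $2^{s^{1-\epsilon}}$
equivalent sequences of size at most $s$ are all recoverable from their
translations.
\end{abstract}

\section{Introduction}

A witness remembers a fact, but not who told it. An archive keeps the verdict
and discards the trial. A service deletes the messages of a user and retains
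what it also knows from elsewhere. The beliefs stay, the way they were
acquired goes.

Iterated belief revision makes the two hard to separate. The doxastic state is
an order over exponentially many models. Among its common representations, the
most compact is a history of lexicographic revisions~\cite{lib-states}: the
beliefs are stored as the way they were learned.

Liberatore~\cite{lib-forget} asked when an episode of such a history can be
forgotten. Checking whether its deletion leaves the state unchanged is
coNP-complete, and $D^p$-hard when other operators are
involved~\cite{lib-short}. Deletion is however a weak way of forgetting. No
revision of $[\neg a\wedge b,\ a\wedge\neg b,\ a\wedge b]$ can be deleted, but
the whole sequence can be replaced by $[b,a]$. Shortening by rewriting, with
or without loss of information, was left open~\cite{lib-forget,lib-states}.

Rewriting looks promising. A state with $N$ classes is produced by
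$\lceil\log_2 N\rceil$ revisions, however long it took to learn. This serves
memory. These revisions depend on the state only, and say nothing else about
the past. This serves privacy. Semantically, an agent can always forget how it
learned.

This article shows that an agent with polynomial resources cannot, unless
standard assumptions of complexity theory fail. The definitions are in
Section~\ref{definitions}. The results are the following.

\begin{itemize}

\item If one-way functions exist, some histories of $m$ revisions need only
$m^\epsilon$ semantically, but cannot be shortened to $m-1$ within polynomial
size. Unlimited time for rewriting does not help, nor do seven other revision
operators. If ties may be introduced, just deleting the oldest revisions is
optimal on an explicit family of random comparisons
(Section~\ref{shortening}).

\item An assumption is needed. The result on ties holds only if one-way
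functions exist. If $\np\subseteq\ppoly$, every history is equivalent to
$\log_2N+O(1)$ revisions given by small circuits (Section~\ref{necessity}).

\item Histories can be efficiently translated into rankings that hide their
redundant revisions if and only if $\np=\rp$. Otherwise, hiding already fails
on five revisions (Section~\ref{hiding}).

\item If $\np\not\subseteq\ppoly$, the failure is massive. For every efficient
translation into rankings and infinitely many $s$, some $2^{s^{1-\epsilon}}$
equivalent histories of size at most $s$ can each be read back from their
translation (Section~\ref{recovering}).

\end{itemize}

Several ingredients come from other fields. The histories of
Section~\ref{shortening} adapt the trees of corrected pseudorandom seeds of
distributed point functions~\cite{gilboa,boyle}. Distances between values are
known to betray order-preserving encryption~\cite{boldyreva}, and to
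distinguish the subsequences of a random increasing
sequence~\cite{jakobsen,timeability}. Mazor, Morgan and Pass~\cite{mazor}
relate order-preserving compression to prediction and to one-way functions.
Their compressor sees only the string to compress and is monotone on all
strings. A rewritten history has more freedom: it sees the model that generates
the string, and has to sort only the strings that occur. A pseudorandom string
is therefore not enough for a lower bound here.

Hiding the past is history independence~\cite{naor}, and is formalized like
indistinguishability obfuscation~\cite{barak}. Obfuscation against unbounded
observers is known to collapse the polynomial hierarchy~\cite{goldwasser}.
Against efficient observers it is possible under cryptographic
assumptions~\cite{jain}. The observers in this article are efficient. What
makes them succeed is that the state is stored as numerical ranks.

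\section{Definitions}
\label{definitions}

A doxastic state is a connected preorder over the models of a finite
propositional alphabet. Lower models are more believed. Its classes are the
sets of equally believed models. The flat state has a single class.

A lexicographic revision~\cite{spohn,nayak} moves the models of a formula
before all others and keeps the order within the two groups.

\begin{definition}
A {\em history} is a sequence $S=[S_1,\ldots,S_m]$ of lexicographic revisions
of the flat state, $S_1$ being the oldest. It produces the state where $I\leq
J$ if and only if $r_S(I)\leq r_S(J)$, with
\[
r_S(I)=\sum_{i\,:\,I\not\models S_i}2^{i-1}.
\]
Its {\em length} is $m$. Its {\em size} is the number of bits of its
description, alphabet included.
\end{definition}

Two sequences over the same alphabet are {\em equivalent} if they produce the
same state. A revision is {\em redundant} if deleting it gives an equivalent
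sequence. Revisions are formulae, unless Boolean circuits are explicitly
allowed.

A state is a {\em coarsening} of another if every comparison $I\leq J$ of the
second holds in the first: ties may be added, but no comparison is reversed. A
state {\em separates} two models if they are in different classes.

\begin{definition}
A {\em ranking} of a state is a circuit that maps each model $I$ to a
nonnegative integer $r(I)$, in binary, so that $I\leq J$ if and only if
$r(I)\leq r(J)$. It has {\em range} $R$ if all its values are less than $R$.
\end{definition}

Histories, lists of level formulae and weighted bases are rankings.
Conversely, a ranking of range $2^k$ is a history of $k$ circuits, each stating
that a bit of the rank is zero. Numbering the classes shows that a state with
$N$ classes is produced by $\lceil\log_2N\rceil$ revisions, possibly of huge
size.

A function of a parameter is {\em negligible}, written $\negl$, if it is
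eventually below every inverse polynomial. The {\em advantage} of a circuit on
two distributions is the difference between its acceptance probabilities. Two
families of distributions are {\em indistinguishable}, written $\approx$, if
for every polynomial the maximal advantage of the circuits of that size is
negligible. The maximum also ranges over any further index the distributions
have.

A {\em one-way function} is computable in polynomial time, but circuits of
polynomial size invert it on a random input with negligible probability only.
If one exists, so does a {\em pseudorandom generator}: a polynomial-time map
$G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda^2}$ whose output on a uniform input is
indistinguishable from uniform~\cite{hill}.

\section{Shortening a history}
\label{shortening}

A pseudorandom generator $G$ is assumed throughout this section. Polynomial
and negligible refer to its parameter $\lambda$.

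\subsection{Summary}

A function $f$ expands short keys into numbers of $m$ bits. These bits are the
revisions. The keys are few, and so are the classes.

For every scale $j<m$, the function has triples of keys $x,y,z$ whose values
are spaced by $2^j$. Whoever sees two of them cannot tell that the third
exists. The pairs $(x,y)$ and $(y,z)$ look like typical pairs at distance
$2^j$, and $(x,z)$ like a typical pair at distance $2^{j+1}$.

In every ranking, the gap from $x$ to $z$ is the sum of the other two. A small
ranking treats indistinguishable pairs alike. Its typical gap therefore doubles
from each scale to the next, and $m$ doublings take $m$ bits.

\subsection{The order}

Let $d\geq1$ be a constant and $b=2\lambda$. A {\em label} is a string of $b$
bits, split into a {\em seed} $\sigma$ and a {\em tag} $\tau$ of $\lambda$ bits
each. A {\em mask} is a polynomial of degree at most five in a variable ranging
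over $GF(2^\lambda)$, with coefficients in $GF(2^\lambda)^{2\lambda}$. It maps
a tag to $2\lambda^2$ bits, that is, to $\lambda$ labels. The values of a
uniform mask on six distinct tags are uniform and independent.

A {\em key} comprises a label and $d$ masks $h_0,\ldots,h_{d-1}$. It takes
$n=2\lambda+12d\lambda^2$ bits. It labels the complete $\lambda$-ary tree of
depth $d$. The root has the label in the key. If a node at depth $t$ has label
$(\sigma,\tau)$, its children have the $\lambda$ labels
\[
G(\sigma)\oplus h_t(\tau).
\]
The leaves are numbered from $0$ to $\lambda^d-1$. The value $f(x)$ of a key
$x$ is the number whose digits in base $2^b$ are the labels of the leaves, leaf
$0$ being the least significant. It has $m=b\lambda^d$ bits and is computable
in polynomial time.

\subsection{Planted keys}

Let $Q$ be a set of one or two leaves, and let $w_1,\ldots,w_k$ be two or three
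assignments of labels to $Q$. The following procedure
$\plant(Q;w_1,\ldots,w_k)$ generates a key for each assignment.

A node is {\em marked} if it is in $Q$ or has a descendant in $Q$. The
restriction of an assignment $w$ to the leaves at or below $v$ is $w|v$; it is
empty if $v$ is unmarked. A {\em slot} is a pair $(v,w_i|v)$ where $v$ is the
root or a child of a marked node. Assignments with the same restriction share
the slot.

\begin{enumerate}

\item A slot $(v,w_i|v)$ with $v\in Q$ gets the label $w_i(v)$. All other slots
get independent uniform labels.

\item Every slot $(v,c)$ of a marked internal node gives an equation. If its
depth is $t$, its label is $(\sigma,\tau)$ and the children of $v$ are
$v_1,\ldots,v_\lambda$, the equation is
\[
G(\sigma)\oplus h_t(\tau)=
\mbox{the labels of }(v_1,c|v_1),\ldots,(v_\lambda,c|v_\lambda).
\]

\item Each mask is drawn uniformly among the solutions of its equations.

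\item The $i$-th key comprises the label of $(\mathrm{root},w_i)$ and the
masks.

\end{enumerate}

At most two nodes per depth are marked. Each mask therefore has at most six
equations, which are solvable if their tags differ. If two of these tags
coincide the procedure {\em fails} and returns arbitrary keys. This happens
with probability at most $15d2^{-\lambda}$, here and in the variants below.

\begin{lemma}
\label{planted}
Unless the procedure fails, the $i$-th key labels $Q$ according to $w_i$, and
all keys agree on every other leaf.
\end{lemma}

\begin{proof}
By induction on the depth, the equations make the $i$-th key give each node $v$
that has slots the label of $(v,w_i|v)$. This proves the first claim. A leaf
outside $Q$ is at or below an unmarked child of a marked node. This child has a
single slot. The keys agree on it and have the same masks, so they agree on its
descendants.
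\end{proof}

The next two proofs remove equations. An equation is {\em free} if the value it
prescribes for $h_t(\tau)$ is uniform and independent of $\tau$, of the other
equations and of the root labels that are output. Barring failure, removing a
free equation does not change the distribution of the output. Indeed, a mask
that is uniform subject to at most five equations is already uniform on a
further tag.

\begin{lemma}
\label{drop-key}
Any two keys of $\plant(Q;w_1,w_2,w_3)$ are jointly indistinguishable from the
output of $\plant$ on $Q$ and their two assignments only.
\end{lemma}

\begin{proof}
By symmetry, the omitted key is the third. A slot is {\em private} if it comes
from $w_3$ and from neither $w_1$ nor $w_2$. The label of a private slot
$(v,w_3|v)$ occurs on the right-hand side of at most one equation, that of
$(v',w_3|v')$ where $v'$ is the parent of $v$. This slot is private as well,
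since assignments that differ below $v$ differ below $v'$.

The equations of the private slots are at most $2d$. They are removed in order
of increasing depth. When the turn of a slot labeled $(\sigma,\tau)$ comes, its
label is on no right-hand side any longer. It is not the root label of either
of the two keys shown. The seed $\sigma$ is therefore used only in the term
$G(\sigma)$ of the equation of this slot.

Replacing this term with a fresh uniform string is an indistinguishable
change, because the rest of the experiment can be run in polynomial time given
the string. The equation is now free, and is removed.

When all private equations are gone, what is left is $\plant(Q;w_1,w_2)$.
\end{proof}

\begin{lemma}
\label{drop-leaf}
Let $w_1$ and $w_2$ be random assignments to $\{q,q'\}$ that give $q$ the same
label, uniform and independent of their labels of $q'$. Then
\[
\plant(\{q,q'\};w_1,w_2)\approx\plant(\{q'\};w_1|q',w_2|q').
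\]
\end{lemma}

\begin{proof}
The nodes marked for $\{q,q'\}$ but not for $\{q'\}$ form a path ending in $q$.
Each of them, and each of their children, has a single slot with an independent
uniform label.

The equations of the path are removed from the bottom up. The right-hand side
of the lowest remaining one comprises uniform labels that occur nowhere else.
This equation is therefore free.

In the end, the top node of the path has one slot, a uniform label and no
equation, like an unmarked node. On the nodes marked for $\{q'\}$, the two
assignments share a slot if and only if they agree on $q'$. This is the
procedure for $\{q'\}$.
\end{proof}

\subsection{Doubling of the gaps}

For a scale $0\leq j<m$, let $q=\min(\lfloor j/b\rfloor,\lambda^d-2)$ and
$o=j-bq$. Then $0\leq o\leq 2b-1$, and $o=2b-1$ only for $j=m-1$. An assignment
to $\{q,q+1\}$ is identified with an integer modulo $2^{2b}$, whose lower half
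is the label of $q$. With $W$ uniform modulo $2^{2b}$, the pairs and the
triples at scale $j$ are
\begin{eqnarray*}
P_j&=&\plant(\{q,q+1\};\ W,\ W+2^o),\\
T_j&=&\plant(\{q,q+1\};\ W,\ W+2^o,\ W+2^{o+1}).
\end{eqnarray*}

\begin{lemma}
\label{scales}
If $(x,y,z)$ is drawn from $T_j$, then $(x,y)\approx P_j$ and $(y,z)\approx
P_j$. If $j<m-1$, also $(x,z)\approx P_{j+1}$.
\end{lemma}

\begin{proof}
The first two claims follow from Lemma~\ref{drop-key}, since $W+2^o$ is
uniform. The same lemma gives
\[
(x,z)\approx\plant(\{q,q+1\};W,W+2^{o+1}).
\]
This is $P_{j+1}$ if the scales $j$ and $j+1$ use the same leaves.

Otherwise, $o+1=b$. The two assignments give $q$ the same uniform label, and
give $q+1$ the labels $V$ and $V+1\bmod 2^b$ for an independent uniform $V$.
Lemma~\ref{drop-leaf} proves $(x,z)\approx\plant(\{q+1\};V,V+1)$.

In this case $P_{j+1}$ is $\plant(\{q+1,q+2\};W,W+1)$. A carry from $q+1$ into
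$q+2$ has probability $2^{-b}$, so suppressing it is a negligible change. Both
assignments then give $q+2$ the same independent uniform label.
Lemma~\ref{drop-leaf} proves $P_{j+1}\approx\plant(\{q+1\};V,V+1)$ as well.
\end{proof}

\begin{lemma}
\label{doubling}
Let $g$ be a circuit of polynomial size from keys to $\{0,\ldots,R-1\}$ such
that $f(x)\leq f(y)$ implies $g(x)\leq g(y)$. For every scale $j$,
\[
\Pr_{(x,y)\sim P_j}[g(x)\neq g(y)]\ \leq\ R\,2^{j-m}+\negl.
\]
The negligible function depends on $g$ only through the polynomial bounding its
size.
\end{lemma}

\begin{proof}
The claim is trivial unless $R\leq2^m$. Gaps are measured on a circle of
length $R$:
\[
\gap(x,y)=
\begin{cases}
g(y)-g(x)&\mbox{if }f(x)\leq f(y),\\
g(y)-g(x)+R&\mbox{otherwise.}
\end{cases}
\]
A gap is a nonnegative integer, and is positive if $g(x)\neq g(y)$.

Let $(x,y,z)$ be drawn from $T_i$ without failure. By Lemma~\ref{planted}, $f$
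sorts these keys like the residues of $W$, $W+2^o$ and $W+2^{o+1}$. If $i<m-1$,
the two steps cover less than a full turn modulo $2^{2b}$. At most one of them
wraps around, and one does exactly when $f(z)<f(x)$. If $i=m-1$, then $z=x$ and
exactly one step wraps around. As a result,
\begin{equation}
\label{additive}
\gap(x,y)+\gap(y,z)=
\begin{cases}
\gap(x,z)&\mbox{if }i<m-1,\\
R&\mbox{if }i=m-1.
\end{cases}
\end{equation}

Let $\psi(t)=\min(1,t)$, and define
\[
e_i=\E_{(x,y)\sim P_i}\,\psi\!\left(\frac{\gap(x,y)}{2^{i-j}}\right)
\quad(j\leq i<m),
\qquad
e_m=\psi\!\left(\frac{R}{2^{m-j}}\right).
\]
The quantity averaged in $e_i$ is a dyadic number in $[0,1]$ computed by a
circuit of polynomial size, which can accept with that probability. Its
averages on indistinguishable distributions therefore differ negligibly,
uniformly in $i$.

Since $\psi$ is concave,
\[
\psi\!\left(\frac{\gap(x,y)+\gap(y,z)}{2^{i+1-j}}\right)\geq
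\frac12\,\psi\!\left(\frac{\gap(x,y)}{2^{i-j}}\right)+
\frac12\,\psi\!\left(\frac{\gap(y,z)}{2^{i-j}}\right).
\]
This inequality is averaged over $T_i$. By Lemma~\ref{scales}
and~(\ref{additive}), the result is $e_{i+1}\geq e_i-\negl$. The scales are
polynomially many, so
\[
\Pr_{P_j}[g(x)\neq g(y)]\leq e_j\leq e_m+\negl\leq R\,2^{j-m}+\negl.
\qedhere
\]
\end{proof}

\subsection{Heterogeneous sequences of revisions}

A shorter sequence might employ other operators. A {\em heterogeneous sequence}
starts from the flat state and mixes lexicographic, natural, restrained,
severe, plain severe, moderate severe, very radical and full meet
revisions~\cite{rott,lib-mixed}. Its revisions may be circuits. None of these
operators adds more than a bit to the ranks.

\begin{lemma}
\label{operators}
The state produced by a heterogeneous sequence of $k$ revisions has a ranking
of range $2^k$ and of size polynomial in the size of the sequence.
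\end{lemma}

\begin{proof}
The flat state has range one. Let $r$ be a ranking of range $R$, to be revised
by $A$. Let $a$ be the least rank of a model of $A$, and $\min(A)$ the set of
the models of $A$ of rank $a$. Let $a'$ be the next value taken by $r$, or $a$
if none exists.

Seven operators promote a set $B$ and merge the other models up to a rank $t$.
The new rank is $r(I)$ for $I\in B$ and $R+\max(r(I),t)$ otherwise. The choices
of $B$ and $t$ are the following.

\begin{center}
\begin{tabular}{l|llll}
&$t=0$&$t=a$&$t=a'$&$t=R-1$\\\hline
$B=A$&lexicographic&moderate severe&&very radical\\
$B=\min(A)$&natural&severe&plain severe&full meet
\end{tabular}
\end{center}

Restrained revision promotes $\min(A)$ and splits the other classes by $A$. The
new rank is $0$ on $\min(A)$. Elsewhere it is $2r(I)$, plus one if
$I\not\models A$, plus one if $r(I)<a$.

The new ranking has range $2R$ in all cases. With $a$ and $t$ hardwired, it
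adds to $r$ a copy of $A$ and a number of gates polynomial in $k$.
\end{proof}

\subsection{The histories}

Let $\Gamma$ be the CNF formula that has a variable for each input and each
gate of a circuit for $f$, and states that all gates are evaluated correctly.
Each key $x$ extends to exactly one model $I_x$ of $\Gamma$. The output gates
are $z_0,\ldots,z_{m-1}$, from the least significant. The history is
\[
H_\lambda=[\Gamma\wedge\neg z_0,\ \ldots,\ \Gamma\wedge\neg z_{m-1}].
\]
It is constructible in time polynomial in $\lambda$. It gives rank $f(x)$ to
$I_x$, and rank $2^m-1$ to the models that falsify $\Gamma$.

\begin{theorem}
\label{exact}
If one-way functions exist, for every $0<\epsilon<1$ there are histories
$H_\lambda$ of $m\geq\lambda$ CNF formulae, constructible in time polynomial in
$\lambda$, such that for every polynomial $p$ and all large $\lambda$:
\begin{enumerate}
\item $H_\lambda$ is equivalent to a history of length at most $m^\epsilon$;
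\item $H_\lambda$ is not equivalent to any heterogeneous sequence of length
less than $m$ and size at most $p(\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The state has at most $2^n+1$ classes, and is therefore produced by
$n+1=O(\lambda^2)$ revisions. Since $m=2\lambda^{d+1}$, the first claim holds
for $d\geq2/\epsilon$.

An equivalent sequence as in the second claim gives a ranking $r$ of range
$2^{m-1}$ and polynomial size by Lemma~\ref{operators}. Lemma~\ref{doubling}
applies to $g(x)=r(I_x)$: a pair from $P_0$ has $g(x)\neq g(y)$ with
probability at most $1/2+\negl$. However, $f(x)\neq f(y)$ unless planting
fails, and equivalence then implies $g(x)\neq g(y)$.
\end{proof}

The same proof shows more: every ranking of polynomial size has range at least
$(1-\negl)2^m$, although it takes at most $2^n+1$ values.

Revisions can be saved by giving up some distinctions. The crudest way is to
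delete the oldest. On the pairs $(I_x,I_y)$ with $(x,y)$ drawn from $P_j$, no
rewriting does better. This distribution is also denoted $P_j$. It is samplable
in polynomial time, and $H_\lambda$ separates its two models with probability
$1-\negl$.

\begin{theorem}
\label{lossy}
If one-way functions exist, the histories of Theorem~\ref{exact} satisfy the
following for all $0\leq j,k<m$. Every heterogeneous sequence of length $m-k$
and polynomial size that produces a coarsening of the state of $H_\lambda$
separates a pair from $P_j$ with probability at most
\[
\min(1,2^{j-k})+\negl.
\]
Deleting the $k$ oldest revisions attains this bound, up to a negligible term,
for all $j$ at once.
\end{theorem}

\begin{proof}
The bound follows from Lemma~\ref{operators} and Lemma~\ref{doubling} with
$R=2^{m-k}$.

Deletion gives $I_x$ the rank $\lfloor f(x)/2^k\rfloor$. The numbers $f(x)$ and
$f(y)$ differ in bit $j$ unless planting fails, so the pair is separated if
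$k\leq j$. If $j<k<bq+2b$, they differ in bit $k$ when the carry of the
addition reaches it, which has probability $2^{j-k}$. If $k\geq bq+2b$, the two
planted leaves are not the last two. Then $o<b$ and $k-j>b$, and the bound is
itself negligible.
\end{proof}

\section{Necessity of the assumption}
\label{necessity}

Histories can be shortened when the next bit of a rank can be predicted. The
tool is arithmetic coding~\cite{gilbert}. Its link with the inversion of
functions is also used by Mazor, Morgan and Pass~\cite{mazor}.

A {\em predictor} is a circuit that maps each string shorter than $m$ to a
rational probability for the next bit. It defines a distribution $D$ on the
numbers of $m$ bits, read from the most significant.

\begin{lemma}
\label{coding}
For every predictor and positive integer $T$, some nondecreasing map $c$ from
the numbers of $m$ bits to $\{0,\ldots,T\}$ has $c(y)\neq c(y')$ whenever
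$y\neq y'$ and $D(y)\geq2/T$. It has a circuit of size polynomial in $m$, $\log
T$ and the size of the predictor.
\end{lemma}

\begin{proof}
The map is $c(y)=\lfloor T(D(y)/2+\sum_{y'<y}D(y'))\rfloor$. Before rounding,
its values on $y$ and on any other number differ by at least $TD(y)/2$. The sum
is the total probability of the prefixes $u0$ such that $u1$ is a prefix of
$y$. These are at most $m$, each with a probability that is a product of at
most $m$ predictions.
\end{proof}

\begin{theorem}
\label{possible}
Let revisions be circuits.
\begin{enumerate}
\item If $\np\subseteq\ppoly$, every history with $N$ classes is equivalent to
a history of length $\log_2N+O(1)$ and of size polynomial in its own.
\item If one-way functions do not exist, let $S_\lambda$ be polynomial-time
constructible histories with $N=N(\lambda)$ classes, let pairs of their models
be sampled in polynomial time, and let $p$ be a polynomial. For infinitely many
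$\lambda$, a history of length $\log_2(Np(\lambda))+O(1)$ and polynomial size
produces a coarsening with the following property: the sampled pair is
separated by $S_\lambda$ and not by the coarsening with probability at most
$1/p(\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases the given history $S$ has length $m$, and the new one comprises
the bits of $c(r_S(I))$ for a map $c$ from Lemma~\ref{coding}.

For the first claim, let $N(u)$ be the number of values of $r_S$ with prefix
$u$. Being a value of $r_S$ is an NP property. Approximate
counting~\cite{stockmeyer} therefore finds a number $\tilde N(u)$ between $N(u)$
and $(1+\frac1{2m})N(u)$ in deterministic polynomial time with an oracle in the
polynomial hierarchy. The assumption turns this into a circuit of polynomial
size. The predictor weighs the two bits after $u$ in proportion to $\tilde
N(u0)$ and $\tilde N(u1)$, and equally if both are zero. Every value $y$ of
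$r_S$ has $D(y)\geq(1+\frac1{2m})^{-m}/N\geq1/(2N)$. The claim follows with
$T=4N$.

The second claim uses a theorem by Impagliazzo and Luby~\cite{il}. If one-way
functions do not exist, for every polynomial-time $F$ and inverse polynomial
$\gamma$, some randomized circuits $A$ of polynomial size make $(v,F(v))$ and
$(A(F(v)),F(v))$ have statistical distance at most $\gamma$ on a uniform $v$,
for infinitely many values of the parameter.

Tautologies are added to make $m$ a power of two. Let $y$ be the rank of the
first sampled model and $D^*$ its distribution. Let $\eta=1/(3p(\lambda))$ and
$\gamma=\eta^2/(4m^3)$. The function $F$ maps the coins of the sampler and a
uniform $i<m$ to $i$ and the first $i$ bits of $y$.

Inverting $F$ on a prefix and reading the next bit gives that bit its correct
conditional probability up to an average error $\gamma$. Polynomially many
repetitions, with suitably fixed coins, estimate the probability of this
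outcome within $\gamma$ on all prefixes. This is the predictor. The expected
sum of its errors on the $m$ prefixes of $y$ is at most $2m\gamma$.

Each of the following events has probability at most $\eta$:
\begin{itemize}
\item one of these errors exceeds $\eta/(2m^2)$, by Markov's inequality;
\item some bit of $y$ has true conditional probability below $\eta/m$;
\item $D^*(y)<\eta/N$.
\end{itemize}
If none occurs, $D(y)\geq(1-\frac1{2m})^mD^*(y)\geq\eta/(2N)$. With
$T=\lceil4N/\eta\rceil$, the map $c$ keeps such a $y$ apart from all other
ranks.
\end{proof}

The second claim, applied to $P_0$ with $p=4$, is incompatible with the bound
of Theorem~\ref{lossy} on histories with at most $2^{m^\epsilon}$ classes.

\begin{corollary}
Polynomial-time constructible histories and polynomial-time samplable pairs
with the properties in Theorems~\ref{exact} and~\ref{lossy} exist if and only
if one-way functions exist.
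\end{corollary}

\section{Hiding a revision}
\label{hiding}

Privacy does not require the stored state to be short. It requires it to tell
nothing about the past beyond the beliefs. In particular, it should not tell
whether a redundant revision took place.

\begin{definition}
A {\em compiler} is a randomized algorithm that takes a bound $s$ and a history
of size at most $s$, runs in time polynomial in $s$, and outputs a ranking of
its state except with probability negligible in $s$. It {\em hides the history}
if its outputs on equivalent histories with the same bound $s$ are
indistinguishable.
\end{definition}

A compiler may output another history, a weighted base or an obfuscated
circuit. The hardness of redundancy does not rule out hiding, since a revision
may be concealed without being recognized as redundant. What rules it out is a
test on the ranks of three models.

\subsection{A test on three ranks}

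Four increasing numbers are fixed, and one is withheld. The other three carry a
clue about which. Jakobsen~\cite{jakobsen,timeability} proved this in terms of
statistical distance. The following lemma is a pointwise version, with scores
that are small and easy to compute. It uses the function $\delta$ of the
stepping-up argument in Ramsey theory~\cite{ehr}.

\begin{lemma}
\label{test}
Let $L=\lfloor\log_2w\rfloor+1$. There are polynomial-time functions
$\phi_1,\ldots,\phi_4$ from the triples of $w$-bit numbers to the integers in
$[-8L,8L]$ such that:
\begin{enumerate}
\item $\sum_i\phi_i(t)=0$ for every triple $t$;
\item $\sum_i\phi_i(t_i)\geq1$ if $y_1<y_2<y_3<y_4$ and $t_i$ is this sequence
without $y_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta(y,y')$ be the position of the most significant bit where $y$ and
$y'$ differ, the least significant position being one. If $y<y'<y''$, then
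\begin{equation}
\label{delta}
\delta(y,y')\neq\delta(y',y'')
\quad\mbox{and}\quad
\delta(y,y'')=\max(\delta(y,y'),\delta(y',y'')).
\end{equation}
The first holds because $y'$ has a one in the first position and a zero in the
second. The second follows from it.

All four functions are zero on the triples that are not strictly increasing.
For $y<y'<y''$, let $\alpha=\delta(y,y')$ and $\beta=\delta(y',y'')$. Let $e$
be one if $\alpha<\beta$ and zero otherwise. Let
$\Delta=\delta(\alpha,\beta)$, which is at most $L$. With $M=2L+1$,
\begin{align*}
\phi_1&=Me-\Delta,&\phi_2&=-2Me+2(1-e)\Delta,\\
\phi_3&=2Me+2e\Delta,&\phi_4&=-Me-\Delta.
\end{align*}
They sum to zero and are bounded by $6L+2\leq8L$ in absolute value.

For the second claim, let $p=\delta(y_1,y_2)$, $q=\delta(y_2,y_3)$ and
$r=\delta(y_3,y_4)$. The pairs $(\alpha,\beta)$ of $t_1,\ldots,t_4$ are
\[
(q,r),\qquad(\max(p,q),r),\qquad(p,\max(q,r)),\qquad(p,q).
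\]
Their values of $e$ are denoted $e_1,\ldots,e_4$. The sum is at least
$M(e_1-2e_2+2e_3-e_4)-2L$.

If $p<q>r$, then $e_1=e_2=0$ and $e_3=e_4=1$. If $p>q<r$, then $e_1=1$,
$e_2=e_3$ and $e_4=0$. In both cases the sum is at least $M-2L=1$.

Otherwise, $p,q,r$ is strictly monotone and the four values of $e$ coincide.
The sum is $2\delta(p,r)-\delta(p,q)-\delta(q,r)$, which is at least one
by~(\ref{delta}).
\end{proof}

The ranks output by a compiler have polynomially many bits. Therefore,
$L=O(\log s)$ in what follows.

\subsection{A necessary and sufficient condition to hiding}

Let $u$ be a fresh variable, and
\[
\langle F_1,\ldots,F_k\rangle=[u\vee F_k,\ldots,u\vee F_1].
\]
The variable only serves to keep all revisions consistent. The models of the
formulae $F_i$ are always extended by setting $u$ to false.

\begin{lemma}
\label{lists}
Let $F_1,\ldots,F_k$ be pairwise inconsistent, with $k\geq3$. In $\langle
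F_1,\ldots,F_k\rangle$, the models of $F_i$ strictly precede those of $F_j$ if
$i<j$. If $F_i$ is unsatisfiable, its revision is redundant.
\end{lemma}

\begin{proof}
A model of $F_i$ satisfies the revision $u\vee F_i$ only, and lower indexes are
more recent. This proves the first claim.

If $F_i$ is unsatisfiable, its revision is equivalent to $u$. It does not
affect the comparison of two models that agree on $u$. A model of $u$ satisfies
all other revisions, which are at least two, while a model of $\neg u$
satisfies at most one. The former strictly precedes the latter with or without
the revision.
\end{proof}

The next proof places a formula of unknown satisfiability in the input of the
compiler, as done for obfuscators by Komargodski et al.~\cite{komargodski}.

\begin{theorem}
\label{single}
If $\np\neq\rp$, for every compiler there is $c>0$ such that the following
holds for infinitely many $s$. Some history of size at most $s$, comprising at
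most five consistent revisions, contains a redundant revision, and a circuit of
polynomial size distinguishes its compilations with and without this revision
with advantage at least $c/\log s$.
\end{theorem}

\begin{proof}
Let $c$ be such that $c/\log s\leq1/(1000L)$, and assume the conclusion false.
A function $\phi_i$ of the ranks of three fixed models is a constant plus the
sum of $16L$ threshold tests of polynomial size. For all large $s$, deleting a
redundant revision from a history as in the statement therefore changes its
expectation by at most $0.016$.

This is shown to give an algorithm for the satisfiability of a formula $F$ that
has at most one model. Variables forced to false are added so that their number
$\ell$ is large and the size of $F$ is polynomial in $\ell$. The bound $s$ is a
polynomial in $\ell$ that accommodates all histories below.

A model $A$ is identified with the conjunction of its literals. The formula
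$F^A$ results from negating in $F$ the variables that are true in $A$. It is
satisfied by $I$ if and only if $F$ is satisfied by $I\oplus A$.

For each $i=1,\ldots,4$, the algorithm draws uniform models $A_1,\ldots,A_4$,
replaces $A_i$ with $F^{A_i}$ in $\langle A_1,\ldots,A_4\rangle$, compiles this
history, and evaluates $\phi_i$ on the ranks of the other three models. The sum
of the four results is $Z$. Coinciding models and errors of the compiler have
negligible effect on its expectation.

If $F$ is unsatisfiable, the revision of $F^{A_i}$ is redundant by
Lemma~\ref{lists}. Deleting it leaves a history of three uniform models, with
the same distribution for every $i$. The first claim of Lemma~\ref{test} gives
\[
\E Z\leq4\cdot0.016+\negl.
\]

If $F$ has the single model $I$, then $F^{A_i}$ is equivalent to the uniform
model $I\oplus A_i$. Each of two adjacent equivalent revisions is redundant.
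Inserting $I\oplus A_i$ next to $F^{A_i}$ and then deleting $F^{A_i}$ leaves a
history of four uniform models, with the same distribution for every $i$. Their
ranks increase, and $\phi_i$ is evaluated on all but the $i$-th. The second
claim of Lemma~\ref{test} gives
\[
\E Z\geq1-8\cdot0.016-\negl.
\]

Averaging $O(L^2)$ runs tells the two cases apart with bounded error. By
Valiant and Vazirani~\cite{vv}, a randomized polynomial-time algorithm for the
formulae with at most one model implies $\np\subseteq\mathrm{BPP}$, which is
the same as $\np=\rp$~\cite{ko}.
\end{proof}

\begin{corollary}
\label{dichotomy}
A compiler that hides the history exists if and only if $\np=\rp$.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{single}. If $\np=\rp$, the polynomial hierarchy
is contained in BPP~\cite{zachos}. Equivalence of histories is in
coNP~\cite{lib-forget}. The first history equivalent to a given one, in order
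of size and then alphabetically, is therefore found by prefix search with a
$\Sigma^p_2$ oracle. A randomized polynomial-time algorithm finds it with error
at most $2^{-s}$. It depends on the state only.
\end{proof}

\section{Recovering a history}
\label{recovering}

An advantage of $c/\log s$ might seem tolerable. However, the scores of
Lemma~\ref{test} add up over independent groups of revisions, as in
fingerprinting codes~\cite{bun}. The timing of the redundant revisions then
carries a long message through the compiler.

The proof needs satisfiable and unsatisfiable formulae that the compiler cannot
tell apart. They come from a standard minimax argument~\cite{lipton}. Formulae
of size $\ell$ are padded to exactly $\ell$ bits and use a fixed set of $\ell$
variables.

\begin{lemma}
\label{minimax}
If $\np\not\subseteq\ppoly$, for every polynomial $p$ and infinitely many
$\ell$ there are a distribution $Y$ of satisfiable formulae and a distribution
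$U$ of unsatisfiable formulae, all of size $\ell$, such that
$\E\,C(Y)-\E\,C(U)\leq1/p(\ell)$ for every circuit $C$ of size at most
$p(\ell)$.
\end{lemma}

\begin{proof}
One player chooses a satisfiable $F$ and an unsatisfiable $F'$. The other
chooses a circuit $C$ of size at most $p(\ell)$ and gains $C(F)-C(F')$. If the
claim fails at $\ell$, the value of this game exceeds $1/p(\ell)$. By the
minimax theorem, some random circuit has $\E\,C(F)-\E\,C(F')>1/p(\ell)$ for all
such pairs.

By Hoeffding's inequality, some $O(\ell p(\ell)^2)$ samples of it approximate
$\E\,C(F)$ within $1/(3p(\ell))$ on all formulae of size $\ell$. Comparing their
average with a threshold decides satisfiability. Failure at all large $\ell$
therefore implies $\np\subseteq\ppoly$.
\end{proof}

\begin{theorem}
\label{recover}
Assume $\np\not\subseteq\ppoly$. For every compiler, every $0<\epsilon<1$ and
every $c\geq1$, the following exist for infinitely many $s$:
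\begin{itemize}
\item at least $2^{s^{1-\epsilon}}$ equivalent histories of size at most $s$,
which differ only in the position of their redundant revisions;
\item a circuit of size polynomial in $s$ that, given the compilation of any of
these histories, outputs that history with probability at least $1-s^{-c}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $s=\ell^{\lceil4/\epsilon\rceil}$ and $K=\lceil s^{1-\epsilon}\rceil+1$.
The distributions $Y$ and $U$ come from Lemma~\ref{minimax}, for a polynomial
$p$ chosen below. Each of the $K$ bits of a message is assigned $\ell$ blocks.
Each block owns four {\em names}: complete conjunctions of literals over
$O(\log s)$ additional variables, all distinct within and across blocks.

\medskip\noindent{\em The histories.}
A random {\em code} contains, independently for each block:
\begin{itemize}
\item a list of three formulae from $Y$ and an extra formula from $U$, all
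independent;
\item a uniform bijection between these formulae and the four names;
\item two independent uniform positions $i_0,i_1\in\{1,2,3,4\}$.
\end{itemize}
Each formula is conjoined with its name, which makes them pairwise
inconsistent. The {\em witness} of a satisfiable formula is its alphabetically
first model, extended by its name.

For a message $\mu\in\{0,1\}^K$, in every block of the $k$-th bit the extra
formula is inserted in the list at position $i_{\mu_k}$. The history $S_\mu$ is
$\langle\cdot\rangle$ applied to the concatenation of the blocks. It has
$4K\ell$ revisions of size $O(\ell^2)$, so its size is at most $s$ for large
$\ell$. By Lemma~\ref{lists}, the extra formulae are redundant and can be
deleted one by one. All histories of the same code are therefore equivalent.

\medskip\noindent{\em The decoder.}
The decoder knows the code and the witnesses. For each block it evaluates the
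triple $t$ of the ranks of the three witnesses of the list. It guesses
$\mu_k=0$ if the sum of $\phi_{i_0}(t)-\phi_{i_1}(t)$ over the blocks of the
$k$-th bit is positive, and $\mu_k=1$ otherwise.

\medskip\noindent{\em An ideal experiment.}
Let $\mu$ be fixed, and let the extra formulae be drawn from $Y$ instead of $U$.
Every block is now a sequence of four independent formulae from $Y$ with
uniformly permuted names, wherever the extra formula was inserted. The history
and its compilation are therefore independent of all positions.

Fix the history and a correct compilation. The four witnesses of a block have
increasing ranks by Lemma~\ref{lists}. For a block of the $k$-th bit, let
$i=i_{\mu_k}$ and $i'=i_{1-\mu_k}$. The decoder sees the triple $t_i$ that
lacks the $i$-th rank. The block contributes $\phi_i(t_i)-\phi_{i'}(t_i)$ in
favor of the correct guess.

By Lemma~\ref{test}, the first term has mean at least $1/4$ and the second has
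mean zero. The contributions are independent and bounded by $16L$ in absolute
value. By Hoeffding's inequality, the bit is guessed wrong with probability
$\exp(-\Omega(\ell/L^2))$. Since $L=O(\log\ell)$, the whole message is recovered
except with negligible probability.

\medskip\noindent{\em The real experiment.}
The extra formulae are switched from $Y$ to $U$ one at a time. In each step,
let all other random choices and their witnesses be fixed. The success of the
decoder is then a function of the switched formula, whose witness is never
used. This function has a circuit of size polynomial in $\ell$, with a
polynomial that does not depend on $p$.

The polynomial $p$ is chosen above this size and above $4s^{c+1}$. By
Lemma~\ref{minimax}, each of the at most $s$ steps lowers the probability of
success by at most $1/p(\ell)$. For every $\mu$, the real probability of error
is at most $s^{-c}/4+\negl\leq s^{-c}/2$.

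Some code therefore has error at most $s^{-c}/2$ on average over the messages.
By Markov's inequality, at least $2^{K-1}\geq2^{s^{1-\epsilon}}$ messages have
error at most $s^{-c}$ with this code. Their histories are distinct, since they
are decoded differently. The required circuit decodes $\mu$ and outputs
$S_\mu$.
\end{proof}

The restriction to rankings is essential. A state can also be stored as a
circuit that takes two models and only tells whether $I\leq J$. Equivalent
histories give circuits for the same function, which can be padded to the same
size. An indistinguishability obfuscator~\cite{barak,jain} makes them
indistinguishable by definition. If such obfuscators and one-way functions both
exist, an agent can hide its past by storing comparisons, but not by storing
degrees of belief.

\section{Conclusions}

A doxastic state does not determine the history that produced it. Still, a
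bounded agent may be unable to get rid of that history. If one-way functions
exist, some histories cannot lose a single revision without a superpolynomial
increase in size, although a vanishing fraction of their length is semantically
enough. Unless $\np=\rp$, no efficient translation into rankings hides
redundant revisions. Unless $\np\subseteq\ppoly$, every such translation lets
some large families of equivalent histories be recovered in full.

These are worst-case results on histories built for the purpose. Restricted
languages such as Horn or Krom may behave better.

Other questions remain. Shortening without loss is possible with circuits if
$\np\subseteq\ppoly$ and impossible if one-way functions exist; the exact
condition lies in between. The results on hiding require ranks computable in
polynomial time. They do not cover states stored as natural or severe
revisions, where comparing two models is already intractable~\cite{lib-short}.
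Finally, obfuscated comparisons hide a history once. Obfuscating again after
each new revision compounds the size, and whether an agent can keep forgetting
while it keeps learning is not settled here.

\begin{thebibliography}{99}
\small

\bibitem{barak} B.~Barak, O.~Goldreich, R.~Impagliazzo, S.~Rudich, A.~Sahai,
S.~Vadhan, and K.~Yang. On the (im)possibility of obfuscating programs.
{\em Journal of the ACM}, 59(2), 2012.

\bibitem{boldyreva} A.~Boldyreva, N.~Chenette, Y.~Lee, and A.~O'Neill.
Order-preserving symmetric encryption. In {\em EUROCRYPT}, 2009.

\bibitem{boyle} E.~Boyle, N.~Gilboa, and Y.~Ishai. Function secret sharing. In
{\em EUROCRYPT}, 2015.

\bibitem{bun} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially
private release and learning of threshold functions. In {\em FOCS}, 2015.

\bibitem{ehr} P.~Erd\H{o}s, A.~Hajnal, and R.~Rado. Partition relations for
cardinal numbers. {\em Acta Math. Acad. Sci. Hungar.}, 16, 1965.

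\bibitem{gilbert} E.~N. Gilbert and E.~F. Moore. Variable-length binary
encodings. {\em Bell System Technical Journal}, 38, 1959.

\bibitem{gilboa} N.~Gilboa and Y.~Ishai. Distributed point functions and their
applications. In {\em EUROCRYPT}, 2014.

\bibitem{goldwasser} S.~Goldwasser and G.~N. Rothblum. On best-possible
obfuscation. In {\em TCC}, 2007.

\bibitem{hill} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby. A
pseudorandom generator from any one-way function. {\em SIAM Journal on
Computing}, 28(4), 1999.

\bibitem{il} R.~Impagliazzo and M.~Luby. One-way functions are essential for
complexity based cryptography. In {\em FOCS}, 1989.

\bibitem{jain} A.~Jain, H.~Lin, and A.~Sahai. Indistinguishability obfuscation
from well-founded assumptions. In {\em STOC}, 2021.

\bibitem{jakobsen} S.~K. Jakobsen. A numbers-on-foreheads game.
arXiv:1502.02849, 2015.

\bibitem{timeability} S.~K. Jakobsen, T.~B. S{\o}rensen, and V.~Conitzer.
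Timeability of extensive-form games. arXiv:1502.03430, 2015.

\bibitem{ko} K.~Ko. Some observations on the probabilistic algorithms and
NP-hard problems. {\em Information Processing Letters}, 14, 1982.

\bibitem{komargodski} I.~Komargodski, T.~Moran, M.~Naor, R.~Pass, A.~Rosen, and
E.~Yogev. One-way functions and (im)perfect obfuscation. In {\em FOCS}, 2014.

\bibitem{lib-mixed} P.~Liberatore. On mixed iterated revisions.
arXiv:2104.03571, 2021.

\bibitem{lib-states} P.~Liberatore. Representing states in iterated belief
revision. arXiv:2305.09200, 2023.

\bibitem{lib-forget} P.~Liberatore. Can we forget how we learned? Doxastic
redundancy in iterated belief revision. arXiv:2402.15445, 2024.

\bibitem{lib-short} P.~Liberatore. Forgetting in short and heterogeneous
sequences of belief revisions. arXiv:2504.13986, 2025.

\bibitem{lipton} R.~J. Lipton and N.~E. Young. Simple strategies for large
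zero-sum games with applications to complexity theory. In {\em STOC}, 1994.

\bibitem{mazor} N.~Mazor, A.~Morgan, and R.~Pass. Language modeling is monotone
compression. arXiv:2610.11031, 2026.

\bibitem{naor} M.~Naor and V.~Teague. Anti-persistence: history independent
data structures. In {\em STOC}, 2001.

\bibitem{nayak} A.~Nayak. Iterated belief change based on epistemic
entrenchment. {\em Erkenntnis}, 41, 1994.

\bibitem{rott} H.~Rott. Shifting priorities: simple representations for
twenty-seven iterated theory change operators. In {\em Towards Mathematical
Philosophy}. Springer, 2009.

\bibitem{spohn} W.~Spohn. Ordinal conditional functions: a dynamic theory of
epistemic states. In {\em Causation in Decision, Belief Change, and
Statistics}. Kluwer, 1988.

\bibitem{stockmeyer} L.~Stockmeyer. On approximation algorithms for \#P.
{\em SIAM Journal on Computing}, 14(4), 1985.

\bibitem{vv} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting
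unique solutions. {\em Theoretical Computer Science}, 47, 1986.

\bibitem{zachos} S.~Zachos. Probabilistic quantifiers and games. {\em Journal
of Computer and System Sciences}, 36, 1988.

\end{thebibliography}

\end{document}
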